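\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sa}{\mathsf{s}}
\newcommand{\dLP}{d_{\mathrm{LP}}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{The narrowest confidence bands for a mean curve in survey sampling: efficiency bound and optimal allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that only $n$ curves of a large population can be read, and that a simultaneous confidence band is wanted for the population mean. We determine the smallest asymptotic width of such a band, with its exact constant, over all sampling designs, including sequential ones, all estimators and all shapes of band. Width may be measured at the worst instant or on average, the auxiliary information is arbitrary, and the sampling fraction may be positive or negligible. A single two-phase stratified design with the Horvitz--Thompson estimator attains the bound at every distribution in the model. The optimal allocation is a Neyman rule in which the variance is replaced by a quadratic form determined by the band. When its sampling rates are not too high, a solution of this rule is the unique global optimum. This follows from a new Gaussian inequality, which improves the geometric means of the (B) theorem to power means, with an exponent that depends only on the confidence level.
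\end{abstract}

\noindent\textbf{keywords.} Adaptive design; (B) theorem; Functional data; Horvitz--Thompson estimator; Neyman allocation; Supremum of Gaussian processes.

\section{Introduction}

An operator of millions of electricity meters cannot afford to collect every consumption curve. It reads a sample of them and reports the mean curve with a confidence band. Cardot \& Josserand (2011) founded the asymptotic theory of this procedure and asked which strategies make the band as sharp as possible. They named two natural criteria, the largest width and the average width, and left both unsolved. The allocation that they derived minimizes the integrated variance instead.

Later work has mostly taken the design as given. Cardot, Degras \& Josserand (2013) calibrated the bands by Gaussian simulation, and Cardot, Goga \& Lardin (2013) treated model-assisted estimators. Boistard \textit{et al.} (2017) and Han \& Wellner (2021) studied functional limit theorems for large classes of designs. The theory of optimal sampling, from Neyman (1934) and Godambe \& Joshi (1965) to the functional stratification of Corlay \& Pag\`es (2015), is mainly about variances. The result closest to our lower bound is due to Armstrong (2022). For a real parameter of an infinite population, he showed that no adaptive design improves on the optimized variance bound, which can be approached with a pilot study (Hahn \textit{et al.}, 2011). The width of a band, however, depends on the whole covariance function through the law of a Gaussian supremum, and this law has no closed form. In regression design, Kuriki \& Wynn (2019) replaced it by a volume-of-tube approximation and solved certain models with three parameters.

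We work with the exact coverage probability and obtain three results. First, no uniformly valid band is asymptotically narrower than $R^*/\surd n$, for a constant $R^*$ defined in (\ref{Rstar}), however the units are chosen and the data are used (Proposition~\ref{lower}). Second, one stratified strategy, which requires no knowledge of the distribution, attains $R^*$ and has valid design-based coverage (Proposition~\ref{upper}). Third, we identify the allocation that achieves $R^*$ (Proposition~\ref{rule}). The difficulty here is that the width is not a convex function of the sample sizes. We overcome it with a dimension-free inequality for Gaussian measures (Proposition~\ref{power}). Examples in Section~5 show that the integrated variance rule can miss the optimum by an arbitrarily large factor. Proofs are gathered in the Appendix.

\section{Notation, strategies and basic properties}

Each unit $k$ of the population $U_N=\{1,\dots,N\}$ carries a curve $Y_k\in C[0,T]$ and an auxiliary variable $X_k$ in a standard Borel space $\cX$. The variable $X_k$ is known for all units. It may be a stratum label or, for example, the whole curve of the previous week. We wish to estimate $\mu_N=N^{-1}\sum_{k\in U_N}Y_k$.

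A \emph{strategy} reads at most $n$ curves, one after another. Each choice may depend on $X_1,\dots,X_N$, on the curves already read and on external randomization. From these data the strategy computes, in any measurable way, two continuous functions $\widehat\mu$ and $\widehat w\ge0$, and reports the band $\widehat\mu\pm\widehat w/\surd n$. Inequalities between functions are meant to hold at every $t$, so the band covers when $\surd n\,|\widehat\mu-\mu_N|\le\widehat w$. The confidence level is $p=1-\alpha\in(0,1)$.

The size of the band is $\rho(\widehat w)$. Here $\rho$ is any fixed norm on $C[0,T]$ such that $\rho(1)=1$ and $\rho(w)\le\rho(w')$ whenever $|w|\le|w'|$. The main examples are the largest half-width $\|w\|=\sup_t|w(t)|$ and the average half-width $T^{-1}\int_0^T|w(t)|\,dt$.

For $\beta\in(0,1]$, put $\|y\|_\beta=\|y\|+\sup_{s\ne t}|y(t)-y(s)|/|t-s|^\beta$. Let $\cC(\beta,L)$ be the set of covariance functions with
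\[
\gamma(t,t)\le L,\qquad \gamma(t,t)-2\gamma(s,t)+\gamma(s,s)\le L|t-s|^{2\beta}.
\]
Each such $\gamma$ is the covariance of a centred continuous Gaussian process $G_\gamma$. The set $\cC(\beta,L)$ is compact for pointwise convergence, and on it pointwise convergence of $\gamma$ implies weak convergence of $G_\gamma$. The size of the best band for $G_\gamma$ is
\[
R(\gamma)=\inf\{\rho(w):\ w\in C[0,T],\ \Pa(|G_\gamma|\le w)\ge p\}.
\]

Two classical inequalities are used throughout. By Anderson (1955), translating a symmetric convex set cannot increase its centred Gaussian measure. Hence $R(\gamma)\le R(\gamma')$ when $\gamma\preceq\gamma'$, that is, when $\gamma'-\gamma$ is positive semidefinite. Next, define $z_q$ by $\Pa(|\xi|\le z_q)=q$, where $\xi$ is standard normal. The S-inequality of Lata{\l}a \& Oleszkiewicz (1999) gives, for $0<q<q'<1$,
\begin{equation}\label{Sineq}
\Pa(|G_\gamma|\le w)\ge q\quad\Longrightarrow\quad \Pa\{|G_\gamma|\le (z_{q'}/z_q)\,w\}\ge q'.
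\end{equation}
Write $\dLP$ for the L\'evy--Prokhorov distance between laws on $C[0,T]$. It follows from (\ref{Sineq}) that
\begin{equation}\label{stab}
\dLP(G_\gamma,G_{\gamma'})<\eta<p\quad\Longrightarrow\quad R(\gamma')\le (z_p/z_{p-\eta})\{R(\gamma)+\eta\}.
\end{equation}
In particular, $R$ is continuous on each $\cC(\beta,L)$.

\section{Asymptotic properties}

\subsection{Assumptions}

\noindent{\it Assumption} 1. As $N\to\infty$, we have $n\to\infty$ and $n/N\to f\in[0,1)$.

\medskip
\noindent{\it Assumption} 2. The pairs $(X_k,Y_k)$ are independent copies of a pair $(X,Y)$ with law $P$. For some $\beta\in(0,1]$ and $M<\infty$, this law belongs to the class $\mathcal P(\beta,M)$ defined by $\E\|Y\|_\beta^4\le M$.

\medskip
By Kolmogorov's criterion, the moment condition follows from the model version of the fourth moment conditions of Cardot \& Josserand (2011). It also allows much rougher curves, since $\beta$ may be arbitrarily small. Nothing is assumed about the relation between $X$ and $Y$.

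We call a strategy \emph{honest} if, for all $\beta$ and $M$,
\[
\liminf_{N\to\infty}\ \inf_{P\in\mathcal P(\beta,M)}\ \Pa\big(\surd n\,|\widehat\mu-\mu_N|\le\widehat w\big)\ge p .
\]
This probability is taken over both the population and the sample.

\subsection{A lower bound for all strategies}

Put $\varepsilon=Y-\E(Y\mid X)$ and $\Gamma_x(s,t)=\E\{\varepsilon(s)\varepsilon(t)\mid X=x\}$. An \emph{allocation} is a positive measurable function $a$ on $\cX$, bounded away from zero, with $fa\le1$ and $\E a(X)\le1$. It represents the inclusion probabilities $\pi_k=(n/N)a(X_k)$. Let $\cA$ be the set of allocations, and define
\begin{equation}\label{Rstar}
\gamma_a=\E\Big[\Big\{\frac1{a(X)}-f\Big\}\Gamma_X\Big],\qquad R^*=R^*(P)=\inf_{a\in\cA}R(\gamma_a).
\end{equation}
For curves that are constant in time and $f=0$, this is Neyman's value $z_p\,\E\{\mathrm{var}(Y\mid X)^{1/2}\}$.

\begin{proposition}\label{lower}
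Let Assumptions 1 and 2 hold. For every honest strategy and every $r<R^*(P)$,
\[
\limsup_{N\to\infty}\ \Pa\{\rho(\widehat w)\le r\}<1 .
\]
In particular, $\rho(\widehat w)\le r+o_P(1)$ is possible only if $r\ge R^*(P)$.
\end{proposition}

The bound holds at each individual $P$. An honest strategy cannot beat it even at one distribution for which it has been tuned.

\subsection{A stratified strategy that attains the bound}

Fix nested partitions $\cS_1,\cS_2,\dots$ of $\cX$ that generate its $\sigma$-field, where $\cS_j$ has at most $j$ cells. Put $H=\lceil\log n\rceil$, $\delta=1/\log n$ and $m=\lceil n^{1/2}\rceil$. Stratify the population according to the cell of $\cS_H$ that contains $X_k$. Denote the nonempty strata by $U_h$, their sizes by $N_h$, and their weights by $W_h=N_h/N$. For $n$ large enough, proceed as follows.
\begin{enumerate}
\item Draw a pilot sample of $m$ units with replacement from each stratum. Let $\widehat\Gamma_h$ be its empirical covariance function.
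\item Call integers $(n_h)$ admissible if $\delta nW_h\le n_h\le N_h$ and $\sum_hn_h\le n-Hm$. For such integers put
\[
\widehat\gamma=\sum_h\sigma_h^2\,\widehat\Gamma_h,\qquad \sigma_h^2=nW_h^2\Big(\frac1{n_h}-\frac1{N_h}\Big).
\]
Choose admissible $(n_h)$ and a function $w$ that minimize $\rho(w)$, to within $\delta$, subject to $\Pa(|G_{\widehat\gamma}|\le w)\ge p$. Taking $w$ from a fixed countable dense set makes this choice measurable.
\item Draw a new simple random sample $\sa_h$ of size $n_h$ without replacement from each $U_h$. Report
\[
\widehat\mu=\sum_h\frac{W_h}{n_h}\sum_{k\in\sa_h}Y_k,\qquad \widehat w=w+\delta .
\]
\end{enumerate}

\begin{proposition}\label{upper}
Let Assumption 1 hold.

(i) For all $\beta$ and $M$, the design-based coverage of this strategy is at least $p-o(1)$, uniformly over fixed populations with $N^{-1}\sum_k\|Y_k\|_\beta^4\le M$. In particular, the strategy is honest.

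(ii) Under Assumption 2, $\rho(\widehat w)\le R^*(P)+o_P(1)$.
\end{proposition}

Thus $R^*(P)$ is the exact optimum, and one strategy attains it for all $P$ at once. To first order, nothing more can be gained by model-assisted estimation, balanced sampling or fully sequential selection.

\section{Optimal allocation}

We now turn to the minimization in (\ref{Rstar}). Put
\[
c_p=\E(\xi^2\mid|\xi|\le z_p),\qquad \theta=\frac{2c_p}{2+c_p}.
\]
For $p=0.95$, we have $c_p\simeq0.759$ and $\theta\simeq0.550$.

\begin{proposition}\label{power}
Let $G_1,\dots,G_H$ be independent centred continuous Gaussian processes with covariances $\gamma_1,\dots,\gamma_H$. For $\sigma\in[0,\infty)^H$, put $\Psi(\sigma,w)=\Pa(|\sum_h\sigma_hG_h|\le w)$. Suppose that $\Psi\{\sigma(0),w_0\}\ge p$ and $\Psi\{\sigma(1),w_1\}\ge p$. For $\lambda\in[0,1]$, define
\[
\sigma_h(\lambda)^\theta=(1-\lambda)\sigma_h(0)^\theta+\lambda\sigma_h(1)^\theta,\qquad w_\lambda=(1-\lambda)w_0+\lambda w_1 .
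\]
Then
\[
\Psi\{\sigma(\lambda),w_\lambda\}\ \ge\ \Psi\{\sigma(0),w_0\}^{1-\lambda}\,\Psi\{\sigma(1),w_1\}^{\lambda}.
\]
Consequently, $R(\sum_h\sigma_h^2\gamma_h)^\theta$ is a convex function of $(\sigma_1^\theta,\dots,\sigma_H^\theta)$.
\end{proposition}

With geometric means in place of power means, and $w_0=w_1$, this is the (B) theorem of Cordero-Erausquin, Fradelizi \& Maurey (2004). Results that unite the (B) theorem with inequalities of Pr\'ekopa or Brunn--Minkowski type are given by Cordero-Erausquin \& Eskenazis (2025) and Milman \textit{et al.} (2026), and its stability is studied by Putterman (2026). What is new here is that $\theta$ is positive and free of the dimension. This matters in a finite population. A fully observed stratum has $\sigma_h=0$, and geometric means give no useful comparison with such a design.

To state the allocation rule, call $a\in\cA$ \emph{regular} if $v=1/a-f$ is bounded away from zero and the infimum $R(\gamma_a)$ is attained by some $w>0$. For the largest half-width, the second condition holds with a constant $w$ as soon as $\gamma_a\ne0$.

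For measurable $A\subset\cX$, write the limiting error as a sum $G=G_A+G_{A^c}$ of independent Gaussian processes, where $G_A$ has covariance $\E\{1_A(X)v(X)\Gamma_X\}$. Let $\xi_{A,1},\xi_{A,2},\dots$ be the standardized principal component scores of $G_A$, and put
\begin{equation}\label{defD}
D(A)=\sum_j\big\{1-\E\big(\xi_{A,j}^2\ \big|\ |G|\le w\big)\big\}.
\end{equation}
This is the total variance that the scores lose when we learn that the band covers.

\begin{proposition}\label{rule}
Let Assumption 2 hold and let $a$ be regular. There is a function $S\ge0$ such that $D(A)=\E\{1_A(X)v(X)S(X)^2\}$ for all $A$, and $0<D(\cX)<\infty$. Every $a'\in\cA$ satisfies, with $v'=1/a'-f$,
\begin{equation}\label{cert}
R(\gamma_{a'})^\theta\ \ge\ R(\gamma_a)^\theta\ \frac{\E\{vS^2\,(v'/v)^{\theta/2}\}}{\E(vS^2)} .
\end{equation}

(i) If $R(\gamma_a)=R^*$, then
\begin{equation}\label{neyman}
a(X)=S(X)/\E S(X)\quad\mbox{almost surely.}
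\end{equation}

(ii) If (\ref{neyman}) holds and $fa<\theta/2$, then $R(\gamma_a)=R^*$, and $a$ is the only optimal allocation up to null sets.

(iii) If (\ref{neyman}) holds and $fa\le1/2+\theta/4$, then $a$ is the unique optimum among allocations that satisfy the same bound.
\end{proposition}

The quantity $fa$ is the local sampling rate, so both restrictions are void when $f=0$. At the level $0.95$, the thresholds are about $0.275$ and $0.637$. In (ii) the competitors are unrestricted and may contain take-all strata. Inequality (\ref{cert}) also bounds the loss of efficiency of a regular allocation that is not optimal.

The rule is most transparent when $[0,T]$ is replaced by a finite set of instants, a case to which all our proofs apply. Let $V$ be the covariance matrix of $G$, assumed invertible. Differentiating the Gaussian density in (\ref{deriv}) below gives
\[
S(x)^2=\mathrm{tr}(\Omega\,\Gamma_x),\qquad \Omega=V^{-1}-V^{-1}\,\E\big(GG^\T\ \big|\ |G|\le w\big)\,V^{-1}.
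\]
For finitely many strata, (\ref{neyman}) then reads
\[
n_h=n\,\frac{N_hS_h}{\sum_iN_iS_i},\qquad S_h^2=\mathrm{tr}(\Omega\,\Gamma_h).
\]
The integrated variance rule is this formula with the identity in place of $\Omega$. Since $\Omega$ depends on the allocation, our rule is a fixed point equation. The matrix $\Omega$ can be evaluated from the Gaussian simulations that calibrate the band.

\section{Illustrations}

In this section $\rho$ is the largest half-width and $T=1$.

\medskip\noindent{\it The electricity survey.} Suppose that there are finitely many strata, that each $\Gamma_h$ is nonzero, and that $f$ is smaller than every stratum weight. Then all allocations are regular. Since $R(\gamma_a)\to\infty$ when some $a_h\to0$, an optimum exists. Cardot \& Josserand (2011) used four equal strata with $N=18902$ and $n=2000$, so no sampling rate can exceed $0.43$. In this setting, parts (i) and (iii) show that (\ref{neyman}) has exactly one solution and that it is globally optimal.

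\medskip\noindent{\it A short peak.} Take $f=0$ and two equal strata. Let $\varepsilon(t)=\xi$ in the first. In the second, let $\varepsilon$ be $\xi$ times a triangular peak of height one and base $\ell$. The integrated variance rule gives $a_2$ of order $\ell^{1/2}$, and hence a size of at least $z_p(2a_2)^{-1/2}$, which is of order $\ell^{-1/4}$. Under proportional allocation, $\|G\|\le(|\xi_1|+|\xi_2|)/\surd2$, so that $R^*\le z_{\surd p}$. The loss is therefore unbounded as $\ell\to0$.

\medskip\noindent{\it A rough stratum.} Take $f=0$ and $H$ equal strata. Let $\varepsilon(t)=\xi$ in all but the last, where $\varepsilon$ is Gaussian with covariance $\exp(-|t-s|/\ell)$. All the variance functions equal one. Minimizing the integrated variance, the largest standard deviation or the average standard deviation thus leads to proportional allocation. As $\ell\to0$, the supremum of the rough process is equivalent in probability to $\{2\log(1/\ell)\}^{1/2}$. Hence $R(\gamma_a)^2\sim2\log(1/\ell)/(Ha_H)$ for fixed $a$, and $a_H$ may be taken close to $H$. In the limit, the three variance criteria need $H$ times as many curves to reach the same width.

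\medskip\noindent{\it High sampling rates.} Some restriction on $fa$ is needed in (ii). Take $f>1/2$ and two equal strata, with $\varepsilon(t)=\xi$ and $\varepsilon(t)=(2t-1)\xi$. Then $\|G\|=\sigma_1|\xi_1|+\sigma_2|\xi_2|$, with $\sigma_h^2=(1/a_h-f)/2$. By symmetry, proportional allocation solves (\ref{neyman}), and its size is $(1-f)^{1/2}z_{\surd p}$. Observing either stratum completely gives the size $\{f(1-f)/(2f-1)\}^{1/2}z_p$, which is smaller when $f$ is close to one. In particular, $R(\gamma_a)$ is not convex in $a$.

\section{Concluding remarks}

The argument also applies to regression design. Let $\phi\ne0$ be a continuous vector of regressors, let $J$ be a positive definite information matrix, and write $R_J$ for the value of $R$ at the covariance $\phi(s)^\T J^{-1}\phi(t)$. Any two such matrices are diagonal in a common basis. Averaging them replaces each scale $J_{jj}^{-1/2}$ by a power mean of order $-2$, which is at most the power mean of order $\theta$. By Proposition~\ref{power} and homogeneity, $J\mapsto R_J^{-2}$ is concave. The exact width of a simultaneous band thus defines an information functional, to which the duality theory of Pukelsheim (1980) applies.

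Our optimality statements are of first order. They concern the size of the band in probability, and not its expectation. The tuning constants of Section~3.3 were chosen to work for all distributions, and we have not studied their behaviour in finite samples. We do not claim that the exponent $\theta$ is the best possible. When sampling rates exceed the thresholds of Proposition~\ref{rule}, Propositions~\ref{lower} and \ref{upper} remain valid, but the minimization may require a global search.

\appendix
\section*{Appendix: proofs}

The letter $C$ denotes constants that do not depend on $N$, and $|\cdot|$ is the Euclidean norm on vectors.

\begin{lemma}\label{approx}
Let $Z=\sum_k\zeta_k$ be a finite sum of independent centred random curves, with $\sum_k\E\|\zeta_k\|_\beta^2\le L$ and $\sum_k\E\|\zeta_k\|^3\le B$. Let $\gamma\in\cC(\beta,L)$. Let $0=t_1<\dots<t_\ell=T$ be equally spaced, and put $K=\sum_{i,j}|\mathrm{cov}\{Z(t_i),Z(t_j)\}-\gamma(t_i,t_j)|$. Then, with $C$ depending only on $\beta$ and $T$,
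\[
\E\|Z\|\le CL^{1/2},\qquad \dLP(Z,G_\gamma)\le C\big\{(L\ell^{-\beta})^{1/4}+(\ell^{5/2}B)^{1/5}+K^{1/3}\big\}.
\]
\end{lemma}

\begin{proof}
Symmetrize $Z$ with random signs. Given the $\zeta_k$, the resulting process has sub-Gaussian increments for the metric $(\sum_k\|\zeta_k\|_\beta^2)^{1/2}|t-s|^\beta$. Dudley's entropy bound gives the first claim. It also shows that the expected uniform distance between $Z$ and its linear interpolant on the grid is at most $CL^{1/2}\ell^{-\beta/2}$. The same holds for $G_\gamma$. By Markov's inequality, this accounts for the first term.

On the grid we use Yurinskii's coupling (Pollard, 2002, Chapter 10). It states that a sum of independent centred vectors in $\mathbb R^\ell$, whose third absolute moments add up to $b$, can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $3\eta$ with probability at most $Cx(1+|\log x|/\ell)$, where $x=b\ell\eta^{-3}$. Here $b\le\ell^{3/2}B$. The choice $\eta^5=\ell^{5/2}B$ gives $x\le\eta^2$, and hence the second term.

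Finally, couple two Gaussian vectors as $V_1^{1/2}\xi$ and $V_2^{1/2}\xi$. By the inequality of Powers \& St{\o}rmer (1970), their mean squared distance is at most the trace norm of $V_1-V_2$, and thus at most $K$. This gives the third term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
Suppose that $\Pa\{\rho(\widehat w)\le r\}\to1$ along a subsequence, to which we restrict ourselves. Fix $r<r_1<r_2<r_3<R^*$. We put a Gaussian prior on small perturbations of $P$ and show that, whichever sample is drawn, the posterior probability of coverage stays below $p$.

\medskip\noindent{\it Step 1: allocations that may vanish.} Let $\delta\in(0,1)$, and let $a\ge0$ satisfy $fa\le1$ and $\E a(X)\le1$. Put
\[
\gamma_{a,\delta}=\E\Big\{\frac{1-fa(X)}{a(X)+\delta}\,\Gamma_X\Big\}.
\]
The function $a'=(a+\delta)/(1+\delta)$ belongs to $\cA$, and $1/a'-f\le(1+\delta)(1-fa)/(a+\delta)+\delta$. Hence $\gamma_{a'}\preceq(1+\delta)\gamma_{a,\delta}+\delta\,\E\Gamma_X$. A Gaussian process with covariance $\delta\,\E\Gamma_X$ tends to zero in probability with $\delta$. By (\ref{stab}), we can therefore fix $\delta$ so that
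\begin{equation}\label{step1}
R(\gamma_{a,\delta})\ge r_3\quad\mbox{for all such }a .
\end{equation}
Put $L=3\delta^{-1}\E\|\varepsilon\|_\beta^2$. By compactness, there are instants $t_1,\dots,t_d$ and $\eta>0$ with the following property. If two elements of $\cC(\beta,L)$ differ by at most $\eta$ at all the pairs $(t_i,t_j)$, then their values of $R$ differ by at most $r_3-r_2$.

\medskip\noindent{\it Step 2: the perturbations.} Multiply the vector $\{\varepsilon(t_i)\}_{i\le d}$ by the pseudo-inverse of the square root of its conditional covariance matrix given $X$. Replace the result by zero when its norm exceeds a large constant, and centre it given $X$. This gives a bounded vector $g=g(X,Y)$ with $\E(g\mid X)=0$ and $\E(gg^\T\mid X)\preceq I$. Put $b(x,t)=\E\{\varepsilon(t)g\mid X=x\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{bb}
|b(x,t)|^2\le\Gamma_x(t,t),\qquad |b(x,t)-b(x,s)|^2\le\E(\|\varepsilon\|_\beta^2\mid X=x)\,|t-s|^{2\beta}.
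\end{equation}
As the truncation level grows, $b(X,t_i)^\T b(X,t_j)\to\Gamma_X(t_i,t_j)$ almost surely, and in $L^1$ by (\ref{bb}).

Let $\eta'\in(0,1)$, to be chosen in Step 3. By martingale convergence, we can choose the truncation level and then a finite partition $(A_h)$ of $\cX$ such that, for all $i,j$,
\begin{equation}\label{part}
\begin{split}
&\E|b(X,t_i)-b_{h(X)}(t_i)|^2\le\eta'^2,\qquad \E|\Gamma_X(t_i,t_j)-\Gamma_{h(X)}(t_i,t_j)|\le\eta',\\
&\textstyle\sum_hW_h\,|b_h(t_i)^\T b_h(t_j)-\Gamma_h(t_i,t_j)|\le\eta'.
\end{split}
\end{equation}
In this proof $W_h=\Pa(X\in A_h)>0$, $h(x)$ is the index of the cell of $x$, and $b_h$ and $\Gamma_h$ are the means of $b(X,\cdot)$ and $\Gamma_X$ given $X\in A_h$.

For $\tau=(\tau_h)$ with $\tau_h\in\mathbb R^d$, let $P_\tau$ have density $1+n^{-1/2}\tau_{h(X)}^\T g$ with respect to $P$. For $|\tau|\le n^{1/10}$ and $n$ large, this is a law in $\mathcal P(\beta,2M)$ with the same marginal for $X$.

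Let $\sa$ be the set of units read. The event that the strategy reads a given sequence of units depends only on the $X_k$, the randomization and the curves of those units. Two facts follow. Given the data, the unread curves are independent with laws $P_\tau(\cdot\mid X_k)$. Moreover, the likelihood ratio of the data is $L_N(\tau)=\prod_{k\in\sa}(1+n^{-1/2}\tau_{h(X_k)}^\T g_k)$.

Let $U_h=\{k:X_k\in A_h\}$ and $\sa_h=\sa\cap U_h$, with sizes $N_h$ and $n_h$. Put
\[
\Delta_h=n^{-1/2}\sum_{k\in\sa_h}g_k,\quad J_h=n^{-1}\sum_{k\in\sa_h}g_kg_k^\T,\quad \Lambda(\tau)=\exp\sum_h\big(\tau_h^\T\Delta_h-\tfrac12\tau_h^\T J_h\tau_h\big).
\]
Since $g$ is bounded,
\begin{equation}\label{lan}
|\log L_N(\tau)-\log\Lambda(\tau)|\le Cn^{-1/5}\quad\mbox{for }|\tau|\le n^{1/10}.
\end{equation}

Let $E_N$ be the event, determined by the data, on which
\begin{itemize}
\item $\rho(\widehat w)\le r$;
\item $|\Delta_h|\le\log n$ and $J_h\preceq(n_h/n+\delta W_h/2)I$ for all $h$;
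\item the population averages of finitely many integrable functions of $X$ are within $e_N$ of their expectations. These functions are $1_{A_h}(X)$, $\E(\|\varepsilon\|_\beta^q\mid X)$ for $q=2,4$, and the integrands in the first line of (\ref{part}).
\end{itemize}
Here $e_N$ tends to zero slowly enough for the last condition to have probability tending to one. In the order of reading, $\Delta_h$ and $J_h-n^{-1}\sum_{k\in\sa_h}\E(g_kg_k^\T\mid X_k)$ are sums of martingale differences under $P$. Their variances are $O(1)$ and $O(1/n)$, so $\Pa(E_N)\to1$. Successive conditioning gives $\E L_N(\tau)^2\le\exp(|\tau|^2)$. Hence $\Pa_\tau(E_N)\to1$ for each fixed $\tau$.

\medskip\noindent{\it Step 3: the posterior covariance.} Define
\[
B_h(t)=\frac1N\sum_{k\in U_h\setminus\sa}b(X_k,t),\qquad \kappa_0=\frac n{N^2}\sum_{k\notin\sa}\Gamma_{X_k},
\]
\[
\kappa(s,t)=\kappa_0(s,t)+\sum_h\frac{B_h(s)^\T B_h(t)}{n_h/n+\delta W_h}.
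\]
We claim that $R(\kappa)\ge r_2$ on $E_N$ for $N$ large. All remainders below are uniform on $E_N$.

By (\ref{bb}) and the Cauchy--Schwarz inequality, $\kappa\in\cC(\beta,L)$ for $N$ large. Put $u_h=(N_h-n_h)/N$. The same inequality and (\ref{part}) give
\[
\sum_h\frac{|B_h(t_i)-u_hb_h(t_i)|^2}{\delta W_h}\le\frac{\eta'^2}{\delta}+o(1),\qquad
\sum_h\frac{|u_hb_h(t_i)|^2}{\delta W_h}\le\frac{\E\|\varepsilon\|^2}{\delta}+o(1).
\]
Using the other two bounds in (\ref{part}), we find that at each $(t_i,t_j)$ the function $\kappa$ is within $C_0\eta'/\delta+o(1)$ of
\begin{equation}\label{mid}
\sum_h\Big(\frac{u_h^2}{n_h/n+\delta W_h}+fu_h\Big)\Gamma_h .
\end{equation}
The constant $C_0$ depends only on $\E\|\varepsilon\|^2$, and we choose $\eta'$ so that $C_0\eta'/\delta<\eta$.

Let $a$ take the value $a_h=\min\{n_h/(nW_h),1/f\}$ on $A_h$, with $1/0=\infty$. Then $fa\le1$ and $\sum_hW_ha_h\le1$. Also $n_h/n=W_ha_h+o(1)$ and $u_h=W_h(1-fa_h)+o(1)$. The coefficient of $\Gamma_h$ in (\ref{mid}) is therefore, up to $o(1)$,
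\[
W_h\Big\{\frac{(1-fa_h)^2}{a_h+\delta}+f(1-fa_h)\Big\}=(1+f\delta)\,W_h\,\frac{1-fa_h}{a_h+\delta}.
\]
So $\kappa$ is within $\eta$ of $(1+f\delta)\gamma_{a,\delta}\in\cC(\beta,L)$ at each $(t_i,t_j)$. The claim follows from (\ref{step1}) and the choice of the instants.

Choose $p_1\in(0,p)$ with $z_p/z_{p_1}<r_2/r_1$, and put $w_+=\widehat w+r_1-r$. On $E_N$ we have $\rho(w_+)\le r_1$. By (\ref{Sineq}) and the claim, for fixed data in $E_N$,
\begin{equation}\label{small}
\Pa(|G_\kappa|\le w_+)\le p_1 .
\end{equation}

\medskip\noindent{\it Step 4: conclusion.} We have $\E_\tau\{\varepsilon_k(t)\mid X_k\}=n^{-1/2}\tau_{h(X_k)}^\T b(X_k,t)$. Hence
\[
\surd n\,(\mu_N-\widehat\mu)=y_0+\sum_h\tau_h^\T B_h+Z,\qquad Z=\frac{\surd n}N\sum_{k\notin\sa}\{\varepsilon_k-\E_\tau(\varepsilon_k\mid X_k)\},
\]
where the curve $y_0$ is determined by the data and does not depend on $\tau$.

Fix $\tau$ and condition on data in $E_N$. Apply Lemma~\ref{approx} to $Z$ and $\kappa_0$, with $\ell=\lceil n^{1/10}\rceil$. The second moments are bounded, $B\le Cn^{-1/2}$ and $K\le C\ell^2n^{-1/2}$. Thus $\dLP(Z,G_{\kappa_0})\to0$ uniformly. Let $Q(\tau)$ be the probability, for fixed data, that $|y_0+\sum_h\tau_h^\T B_h+G_{\kappa_0}|\le w_+$. Honesty, (\ref{lan}) and $\Pa_\tau(E_N)\to1$ give
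\begin{equation}\label{each}
p\le\liminf_N\ \E\{1_{E_N}\Lambda(\tau)Q(\tau)\}\quad\mbox{for every }\tau .
\end{equation}

Let $\varphi$ be the density under which the $\tau_h$ are independent centred Gaussian vectors with precision matrices $(\delta W_h/2)I$. After normalization, $\Lambda\varphi$ is a Gaussian density with precision blocks $J_h+(\delta W_h/2)I$. On $E_N$ these blocks are at most $(n_h/n+\delta W_h)I$. When $\tau$ has this density, the Gaussian process $\sum_h\tau_h^\T B_h+G_{\kappa_0}$ therefore has covariance at least $\kappa$. By (\ref{small}) and Anderson's inequality, $\int\Lambda Q\varphi\le p_1\int\Lambda\varphi$ on $E_N$.

On $E_N$ the same density has mean $O(\log n)$ and bounded covariance. It thus gives mass $1-o(1)$ to $\{|\tau|\le n^{1/10}\}$. By (\ref{lan}),
\[
\E\Big(1_{E_N}\int\Lambda\varphi\Big)\le\{1+o(1)\}\int_{|\tau|\le n^{1/10}}\E\{L_N(\tau)\}\,\varphi(\tau)\,d\tau\le1+o(1).
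\]
Integrating (\ref{each}) against $\varphi$ and applying Fatou's lemma gives $p\le p_1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
(i) Constants depend only on $\beta$, $M$ and $T$. Let $\mu_h$ and $\Gamma_h$ be the mean and the covariance function of the curves in $U_h$, with divisor $N_h$. For $k\in U_h$, put $e_k=Y_k-\mu_h$ and $\pi_k=n_h/N_h$. Then $N^{-1}\sum_k\|e_k\|_\beta^4\le16M$. Admissible sizes satisfy $\pi_k\ge\delta n/N$ and $\sigma_h^2\le W_h/\delta$.

Fix admissible sizes. Let the $I_k$ be independent Bernoulli variables with means $\pi_k$, and put
\[
Z=\frac{\surd n}N\sum_k\Big(\frac{I_k}{\pi_k}-1\Big)e_k=\surd n\sum_h\frac{W_h}{n_h}\sum_{k\in U_h}I_ke_k .
\]
Its covariance is $\gamma=\sum_h\sigma_h^2\Gamma_h$. Following H\'ajek (1960), order each stratum at random. Realize $\sa_h$ as the first $n_h$ units and the Bernoulli sample as the first $n_h'$ units, where $n_h'$ is an independent binomial variable. The two samples differ by a simple random sample of size $|n_h'-n_h|$, and $\E|n_h'-n_h|\le n_h^{1/2}$.

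The expected norm of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4, whose proof applies to vectors). The first bound of Lemma~\ref{approx} therefore gives
\begin{equation}\label{hajek}
\E\|\surd n(\widehat\mu-\mu_N)-Z\|\le C\surd n\sum_h\frac{W_h}{n_h}\,n_h^{1/4}\,W_h^{-1/4}\le CH\delta^{-3/4}n^{-1/4}.
\end{equation}

The summands of $Z$ satisfy the moment conditions of Lemma~\ref{approx} with $L=C/\delta$ and $B=C\delta^{-2}n^{-1/2}$. Take $\ell=\lceil n^{1/10}\rceil$. Let $\widehat L_h$ be the mean of $\|Y_k\|_\beta^2$ over the pilot sample of stratum $h$, and put
\[
\widehat L=\delta^{-1}\sum_hW_h\widehat L_h,\qquad \widehat K=\delta^{-1}\sum_hW_h\sum_{i,j\le\ell}|\widehat\Gamma_h(t_i,t_j)-\Gamma_h(t_i,t_j)| .
\]
For all admissible sizes, $\widehat\gamma\in\cC(\beta,\widehat L)$, and the discrepancy between $\gamma$ and $\widehat\gamma$ on the grid is at most $\widehat K$. The fourth moment bound gives $\E\widehat L\le C/\delta$ and $\E\widehat K\le C\delta^{-1}\ell^2m^{-1/2}$.

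With probability $1-O(\delta)$, the pilot sample thus satisfies $\widehat L\le\delta^{-2}$ and $\widehat K\le\delta^{-2}n^{-1/20}$. On this event, Lemma~\ref{approx} and (\ref{hajek}) give a constant $c>0$ such that, for all admissible sizes,
\begin{equation}\label{close}
\dLP\{\surd n(\widehat\mu-\mu_N),G_{\widehat\gamma}\}+\dLP(G_\gamma,G_{\widehat\gamma})\le Cn^{-c},
\end{equation}
where the laws are conditional on the pilot sample. Since $Cn^{-c}<\delta$ for $n$ large, the conditional coverage of the band is at least $p-Cn^{-c}$. This proves the design-based statement. Honesty follows by applying Markov's inequality to $N^{-1}\sum_k\|Y_k\|_\beta^4$.

(ii) Fix $a\in\cA$. For $j\ge2$, let $\E_j$ denote conditional expectation given the cell of $\cS_j$ that contains $X$. Put
\[
a_j=(1-1/j)\,\E_ja(X),\quad \varepsilon_j=Y-\E_jY,\quad \gamma^{j}(s,t)=\E\{(1/a_j-f)\,\varepsilon_j(s)\varepsilon_j(t)\}.
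\]
The $\gamma^j$ lie in one class $\cC(\beta,L)$, and they converge pointwise to $\gamma_a$ by martingale convergence. Hence $R(\gamma^j)\to R(\gamma_a)$.

Fix $j$. Once $H\ge j$, the function $a_j$ has a constant value $a_{jh}$ on each stratum. Consider the sizes $n_h=\lceil nW_ha_{jh}\rceil$. We have $fa_j\le1-1/j$ and $\E a_j\le1-1/j$, and $a_j$ takes finitely many positive values. By the law of large numbers, these sizes are admissible with probability tending to one.

For these sizes, $\sigma_h^2\le W_h(1/a_{jh}-n/N)$. A covariance is dominated by the second moment about any other centre. Writing $\varepsilon_{jk}$ for the value of $\varepsilon_j$ at unit $k$, we obtain
\[
\gamma\ \preceq\ \frac1N\sum_k\Big\{\frac1{a_j(X_k)}-\frac nN\Big\}\,\varepsilon_{jk}\otimes\varepsilon_{jk}.
\]
With probability tending to one, the right side lies in a fixed class $\cC(\beta,L')$. It converges pointwise in probability to $\gamma^j$. Hence $R(\gamma)\le R(\gamma^j)+o_P(1)$. By (\ref{close}) and (\ref{stab}), the same bound holds for $R(\widehat\gamma)$. The minimization in step 2 of the strategy then gives $\rho(\widehat w)\le R(\gamma^j)+o_P(1)$. It remains to let $j\to\infty$ and to take the infimum over $a$.
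\end{proof}

For Proposition~\ref{power} we use the $L^2$ method of Cordero-Erausquin \textit{et al.} (2004). Let $\nu$ be a probability measure on $\mathbb R^d$ with density proportional to $e^{-F}$, where $F$ is smooth and even and $\nabla^2F\succeq I$. Put $\cL u=\Delta u-\nabla F^\T\nabla u$. We need three known facts, in which $u$ is smooth with compact support and $g$ is smooth.
\begin{itemize}
\item Integration by parts gives $\E_\nu(g\,\cL u)=-\E_\nu(\nabla g^\T\nabla u)$, and Bochner's identity
$\E_\nu(\cL u)^2=\E_\nu(\|\nabla^2u\|_{\mathrm{HS}}^2+\nabla u^\T\nabla^2F\,\nabla u)$.
\item The Poincar\'e inequality $\mathrm{var}_\nu(g)\le\E_\nu|\nabla g|^2$ holds (Brascamp \& Lieb, 1976). In particular, the covariance matrix $\Sigma$ of $\nu$ satisfies $\Sigma\preceq I$.
\item The functions $\cL u$ are dense among the centred functions of $L^2(\nu)$ (Cordero-Erausquin \textit{et al.}, 2004). By symmetrization, even functions are approximated with even $u$, and odd functions with odd $u$.
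\end{itemize}
For even $g\in L^2(\nu)$, it follows that
\begin{equation}\label{dual}
\mathrm{var}_\nu(g)=\sup_{u\ \mathrm{even}}\ \E_\nu\{2\nabla g^\T\nabla u-(\cL u)^2\}.
\end{equation}
The next lemma adapts the argument behind the improved Lichnerowicz inequality of Klartag (2023).

\begin{lemma}\label{lich}
Let $v$ be smooth with compact support, and put $b=\E_\nu\{x\,v(x)\}$. Then
\[
\E_\nu(v^2+|\nabla v|^2)\ \ge\ b^\T(4I+2\Sigma)(\Sigma+2\Sigma^2)^{-1}b .
\]
\end{lemma}

\begin{proof}
If $u$ is even, its partial derivatives are centred. Bochner's identity and the Poincar\'e inequality then give $\E_\nu(\cL u)^2\ge2\E_\nu|\nabla u|^2$. By (\ref{dual}), $\mathrm{var}_\nu(g)\le\frac12\E_\nu|\nabla g|^2$ for even $g$.

Now let $u$ be odd. Applying the last inequality to its partial derivatives, which are even, gives
\[
\E_\nu(\cL u)^2\ \ge\ 3\,\E_\nu|\nabla u|^2-2\,|\E_\nu\nabla u|^2 .
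\]
For $y\in\mathbb R^d$, choose odd $u_k$ such that $-\cL u_k\to y^\T x$ in $L^2(\nu)$. Then $\E_\nu\nabla u_k=-\E_\nu(x\,\cL u_k)\to\Sigma y$, so that
\[
\limsup_k\ \E_\nu|\nabla u_k|^2\le y^\T(\Sigma+2\Sigma^2)y/3 .
\]
Moreover, $y^\T b=\lim_k\E_\nu(\nabla v^\T\nabla u_k)$. The Cauchy--Schwarz inequality, with $y=(\Sigma+2\Sigma^2)^{-1}b$, gives $\E_\nu|\nabla v|^2\ge3\,b^\T(\Sigma+2\Sigma^2)^{-1}b$. Projection onto linear functions gives $\E_\nu v^2\ge b^\T\Sigma^{-1}b$. Add these two bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{power}]
We begin with a smooth version in finite dimension. Let $U(\lambda,x)\ge0$ be smooth and jointly convex on $[0,1]\times\mathbb R^d$, even in $x$, with bounded first and second derivatives. Let $\sigma_j(\lambda)>0$, with $\sigma_j^\theta$ affine in $\lambda$. For independent standard normal $\xi_j$, put
\[
\psi(\lambda)=\E\exp[-U\{\lambda,\sigma_1(\lambda)\xi_1,\dots,\sigma_d(\lambda)\xi_d\}].
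\]

\medskip\noindent{\it Step 1: $(\log\psi)''\le0$ at every point where $\psi\ge p$.} After rescaling the coordinates, we may assume that all $\sigma_j=1$ at this point. Dots denote derivatives in $\lambda$. At this point $\ddot\sigma_j=(1-\theta)\dot\sigma_j^2$. Up to a constant factor, $\psi=\int e^{-F}dx$, where
\[
F=U+\sum_jF_j,\qquad F_j=\frac{x_j^2}{2\sigma_j^2}+\log\sigma_j .
\]
Direct differentiation gives $\dot F_j=\dot\sigma_j(1-x_j^2)$ and $\ddot F_j=\dot\sigma_j^2\{(2+\theta)x_j^2-\theta\}$.

Let $\nu$ have density proportional to $e^{-F}$. Its density with respect to the standard Gaussian law is $e^{-U}/\psi\le1/p$. Under this constraint, the second moment in any direction is smallest when the mass fills the central slab of Gaussian measure $p$. Hence
\begin{equation}\label{cov}
c_pI\preceq\Sigma\preceq I .
\end{equation}

We have $-(\log\psi)''=\E_\nu\ddot F-\mathrm{var}_\nu(\dot F)$. By (\ref{dual}) and Bochner's identity, this is the infimum, over the fields $v=-\nabla u$ with $u$ even, of
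\[
\E_\nu\Big(\ddot F+2\,\nabla\dot F^\T v+v^\T\nabla^2F\,v+\sum_j|\nabla v_j|^2\Big).
\]
The terms that involve $U$ have a nonnegative sum, because $U$ is jointly convex. The remaining terms are
\[
\sum_j\Big[\dot\sigma_j^2\{(2+\theta)\Sigma_{jj}-\theta\}-4\dot\sigma_j\E_\nu(x_jv_j)+\E_\nu(v_j^2+|\nabla v_j|^2)\Big].
\]
Apply Lemma~\ref{lich} to each $v_j$, and minimize over the vector $\E_\nu(xv_j)$. The sum is at least $\sum_j\dot\sigma_j^2A_{jj}$, where
\begin{align*}
A&=(2+\theta)\Sigma-\theta I-2(\Sigma+2\Sigma^2)(2I+\Sigma)^{-1}\\
 &=(I-\Sigma)\{2\Sigma(2I+\Sigma)^{-1}-\theta I\}.
\end{align*}
The two factors commute. Both are positive semidefinite, by (\ref{cov}) and the definition of $\theta$. Hence $A\succeq0$, which proves Step 1.

\medskip\noindent{\it Step 2: if $\psi(0)\ge p$ and $\psi(1)\ge p$, then $\log\psi$ is concave.} For $q\in[0,1]$, define $\psi_q$ with $qU$ in place of $U$. Since $\psi_0=1$, there is a largest $q$ such that $\min_\lambda\psi_q(\lambda)\ge p$. For this $q$, Step 1 shows that $\log\psi_q$ is concave, so its minimum is attained at an endpoint.

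Suppose that $q<1$. At each endpoint, $q'\mapsto\psi_{q'}$ is either constantly one or strictly decreasing, so $\psi_q>p$ there. Then $\min_\lambda\psi_q>p$, and by continuity $q$ is not maximal. Hence $q=1$.

\medskip\noindent{\it Step 3: bands.} Suppose first that all $\sigma_h(0)$ and $\sigma_h(1)$ are positive. On a finite grid $(t_i)$, each $G_h$ is a linear image of a block of independent standard normal variables. Thus $\sum_h\sigma_hG_h(t_i)=l_i(x)$, where $l_i$ is linear and $x$ is obtained by multiplying block $h$ by $\sigma_h$.

Let $\chi$ be smooth and convex, zero on $(-\infty,0]$, positive on $(0,\infty)$ and affine near infinity. Apply Step 2 to
\[
U(\lambda,x)=k\sum_i\big[\chi\{l_i(x)-w_\lambda(t_i)\}+\chi\{-l_i(x)-w_\lambda(t_i)\}\big].
\]
Its hypothesis holds because $U$ vanishes on the band. Let $k\to\infty$, and then let the grid increase to a dense set. This proves the inequality.

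If some scales vanish, replace $w_0$ and $w_1$ by $w_0+\eta$ and $w_1+\eta$. By (\ref{Sineq}), the interiors of the enlarged bands have probability greater than $p$. The hypothesis thus persists when a small $\eta'>0$ is added to every $\sigma_h(0)$ and $\sigma_h(1)$. Let $\eta'\to0$, using the portmanteau theorem, and then let $\eta\to0$.

Finally, view $R^\theta$ as a function of $(\sigma_h^\theta)$. It is nonnegative and positively homogeneous of degree one. By the inequality and the convexity of $\rho$, the set $\{R^\theta<1\}$ is convex. Hence $R^\theta$ is convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rule}]
{\it Step 1: the derivative of the coverage.} For a finite partition $(A_h)$ of $\cX$, put
\[
\Phi(u)=\log\Pa\Big(\Big|\sum_he^{u_h}G_{A_h}\Big|\le w\Big).
\]
This is finite because $w>0$, and nonincreasing in each variable by Anderson's inequality. It is also concave. To see this, apply Proposition~\ref{power} at a level below both endpoint probabilities, and recall that geometric means are at most power means. In particular $\Phi$ is continuous, so $\|G/w\|$ has no atom in $(0,\infty)$.

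We claim that
\begin{equation}\label{deriv}
\partial\Phi(0)/\partial u_h=-D(A_h).
\end{equation}
Split the Karhunen--Lo\`eve expansion of $G_{A_h}$ into its first $m$ terms and a remainder. Let $\Phi_m(x,y)$ be the logarithm of the coverage when these two parts are multiplied by $e^x$ and $e^y$. This function is also concave and nonincreasing. Differentiating the Gaussian density of the first $m$ scores gives $\partial_x\Phi_m(0,0)=-D_m$, where $D_m$ is the $m$th partial sum in (\ref{defD}).

Every supergradient of $\Phi_m$ at the origin is therefore of the form $(-D_m,-e)$, with $0\le e\le\Phi_m(0,0)-\Phi_m(0,1)$. The last difference tends to zero, because the remainder tends uniformly to zero almost surely and $\Pa(\|G/w\|=1)=0$. The supergradients at zero of $x\mapsto\Phi_m(x,x)$ are the numbers $-D_m-e$. This function does not depend on $m$, so it has the single supergradient $-\lim_mD_m$. This proves (\ref{deriv}) and shows that $0\le D(A_h)<\infty$. The same argument applies at every $u$. Being concave, $\Phi$ is thus continuously differentiable.

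By (\ref{deriv}) and the chain rule, $D$ is additive. By concavity,
\[
D(A)\le\log\Pa(|G|\le w)-\log\Pa(|\mathrm e\,G_A+G_{A^c}|\le w),\qquad \mathrm e=\exp(1).
\]
The right side tends to zero with $\Pa(X\in A)$, since $G_A$ then tends to zero in probability. Hence $D$ is a finite measure, absolutely continuous with respect to the law of $X$. This defines $S$.

Since $w$ is optimal and $\Phi$ is continuous, $\Phi(0)=\log p$. The concave function $x\mapsto\Phi(x,\dots,x)$ tends to zero as $x\to-\infty$, so its derivative at zero is negative. Thus $D(\cX)>0$.

\medskip\noindent{\it Step 2: proof of (\ref{cert}).} Put $\omega_h=D(A_h)/D(\cX)$, and let $R_u$ be the value of $R$ for the process $\sum_he^{u_h}G_{A_h}$. By the implicit function theorem, there is a differentiable function $q$ near zero such that
\[
\Phi\{(u_h-q(u))_h\}=\log p,\qquad q(0)=0,\qquad \nabla q(0)=\omega .
\]
The band $e^{q(u)}w$ has coverage $p$ for that process, so
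\begin{equation}\label{touch}
R_u\le e^{q(u)}R_0 .
\end{equation}

In the variables $y_h=e^{\theta u_h}$, the function $R_u^\theta$ is convex on the closed orthant, by Proposition~\ref{power}. By (\ref{touch}), it is touched from above at $y=(1,\dots,1)$ by a differentiable function with gradient $R_0^\theta\omega$. This vector is therefore its subgradient there. Since $\sum_h\omega_h=1$, the function is at least $R_0^\theta\sum_h\omega_hy_h$ for all $y\ge0$.

This is the bound (\ref{cert}) for the covariance $\E\{v'(X)\Gamma_X\}$, whenever $v'/v$ is a nonnegative function with finitely many values. For $a'\in\cA$, the ratio $v'/v$ is bounded. The general case follows by uniform approximation and the continuity of $R$.

\medskip\noindent{\it Step 3: necessity.} Let $g$ be a measurable function on $\cX$ with finitely many values. Put $a_x=1/(f+ve^{2xg})$ for small $x>0$. It is bounded away from zero, $fa_x\le1$, and the derivative of $\E a_x(X)$ at $x=0$ is $-2\E(va^2g)$. By (\ref{touch}), $R(\gamma_{a_x})<R(\gamma_a)$ for small $x$ whenever $\E(vS^2g)<0$.

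Suppose that $a$ is optimal. The choice $g=-1$ shows that $\E a(X)=1$. If $va^2$ and $vS^2$ were not proportional, there would be a function $g=1_A-c$ with $\E(va^2g)>0>\E(vS^2g)$. Then $a_x$ would be a better allocation. This proves (i).

\medskip\noindent{\it Step 4: sufficiency.} Put $k=\theta/2$ and $\phi(x)=(1/x-f)^k$ for $0<x\le1/f$. For $x<1/f$,
\[
\frac{\phi'(x)}{\phi(x)}=-\frac k{x(1-fx)},\qquad \frac{\phi''(x)}{\phi(x)}=\frac{k(1+k-2fx)}{x^2(1-fx)^2}.
\]
So $\phi$ is strictly convex where $fx\le(1+k)/2$, and concave beyond. If $a$ and $a'$ both lie in the convex range, then
\begin{equation}\label{tangent}
\frac{\phi(a')}{\phi(a)}\ \ge\ 1-\frac{k(a'-a)}{a(1-fa)},
\end{equation}
with equality only when $a'=a$.

Suppose that $f>0$ and $fa<k$. At $a'=1/f$, the left side of (\ref{tangent}) is zero and the right side is $1-k/(fa)<0$. The inequality is thus strict at both ends of the concave range, and hence throughout that range. In this case it holds for all $a'$.

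Under (\ref{neyman}), $vS^2$ is proportional to $a(1-fa)$, and $\E a(X)=1$. Inserting (\ref{tangent}) in (\ref{cert}) gives
\[
\Big\{\frac{R(\gamma_{a'})}{R(\gamma_a)}\Big\}^\theta\ \ge\ 1+\frac{k\{1-\E a'(X)\}}{\E[a(X)\{1-fa(X)\}]}\ \ge\ 1 .
\]
The first inequality is strict unless $a'(X)=a(X)$ almost surely. This proves (ii) and (iii).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \textit{Proc. Amer. Math. Soc.} 6, 170--176.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Boistard, H., Lopuha\"a, H. P. \& Ruiz-Gazen, A. (2017). Functional central limit theorems for single-stage sampling designs. \textit{Ann. Statist.} 45, 1728--1758.

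Brascamp, H. J. \& Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \textit{J. Funct. Anal.} 22, 366--389.

Cardot, H., Degras, D. \& Josserand, E. (2013). Confidence bands for Horvitz--Thompson estimators using sampled noisy functional data. \textit{Bernoulli} 19, 2067--2097.

Cardot, H., Goga, C. \& Lardin, P. (2013). Uniform convergence and asymptotic confidence bands for model-assisted estimators of the mean of sampled functional data. \textit{Electron. J. Statist.} 7, 562--596.

Cardot, H. \& Josserand, E. (2011). Horvitz--Thompson estimators for functional data: asymptotic confidence bands and optimal allocation for stratified sampling. \textit{Biometrika} 98, 107--118. arXiv:0912.3891.

Cordero-Erausquin, D. \& Eskenazis, A. (2025). Concavity principles for weighted marginals. arXiv:2506.16941.

Cordero-Erausquin, D., Fradelizi, M. \& Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \textit{J. Funct. Anal.} 214, 410--427.

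Corlay, S. \& Pag\`es, G. (2015). Functional quantization-based stratified sampling methods. \textit{Monte Carlo Methods Appl.} 21, 1--32.

Godambe, V. P. \& Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \textit{Ann. Math. Statist.} 36, 1707--1722.

Hahn, J., Hirano, K. \& Karlan, D. (2011). Adaptive experimental design using the propensity score. \textit{J. Bus. Econom. Statist.} 29, 96--108.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \textit{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.

Han, Q. \& Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. \textit{Ann. Statist.} 49, 459--485.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 13--30.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \textit{Ars Inveniendi Analytica}, Paper 4.

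Kuriki, S. \& Wynn, H. P. (2019). Optimal experimental design that minimizes the width of simultaneous confidence bands. \textit{Electron. J. Statist.} 13, 1099--1134.

Lata{\l}a, R. \& Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. \textit{Ann. Probab.} 27, 1922--1938.

Milman, E., Nakamura, S. \& Tsuji, H. (2026). Gaussian inequalities with different covariance matrices -- the heterovariant Gaussian Brunn--Minkowski inequality. arXiv:2610.13596.

Neyman, J. (1934). On the two different aspects of the representative method. \textit{J. R. Statist. Soc.} 97, 558--625.

Pollard, D. (2002). \textit{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.

Powers, R. T. \& St{\o}rmer, E. (1970). Free states of the canonical anticommutation relations. \textit{Commun. Math. Phys.} 16, 1--33.

Pukelsheim, F. (1980). On linear regression designs which maximize information. \textit{J. Statist. Plann. Inference} 4, 339--364.

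Putterman, E. (2026). Sharp stability for the (B)-theorem. arXiv:2608.08472.

\endgroup
\end{document}
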